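# Order-Optimal Estimation of the Band $L^2$-Norm from Finite Samples via Edge-Corrected Slepian Multitapers

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the $L^2$-norm, and hence the energy, of a signal $x$ in a band of half-width $\Omega$ from uniform samples on an interval of length $T$. The band lies within $[-W,W]$, where $W$ is the half sampling frequency. Beyond $W$, the spectrum is bounded by $\alpha|\omega|^{-r}$ for an integer $r\ge2$. Shih and Ding bounded the error of a prolate multitaper estimator by four terms, three of which carry factors that grow like $\sqrt T$ at a fixed band and sampling step. We add an explicit linear edge correction to their estimator and prove, for $K$ tapers, the bound

$$3\tau+19\sqrt{\Omega/\pi}\,\alpha W^{-r}+\sqrt{\lambda_K}\,\|x\|_{L^2}.$$

Here $\tau$ is the $L^2$-norm of $x$ outside the observation interval and $\lambda_K$ is a prolate eigenvalue. No separate time-regularity assumption is needed. The last term vanishes when all tapers are used. The first two are then minimax optimal among all estimators, up to a factor depending only on $r$. We also show that the uncorrected estimator cannot reach this order uniformly in $T$ with any number of tapers, whenever the band is not all of $[-W,W]$. For band-limited Schwartz signals and the original number of tapers, we determine the exact coefficient of its $1/T$ bias.

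**Keywords:** band energy estimation; prolate spheroidal wave functions; multitaper methods; optimal recovery; aliasing; non-asymptotic error bounds

## 1. Introduction

A finite record of uniform samples loses information in two ways: it omits what happens outside the observation window, and it confuses frequencies that differ by a multiple of the sampling rate. Any computation of the energy in a frequency band must pay for these losses. This paper determines that price for the band $L^2$-norm, up to constants, and constructs a multitaper estimator that attains it.

**Direct estimation of band energy.** Shih and Ding [1] estimate the norm $A(x)$ of a signal in a band $\mathcal B$ by correlating the samples with the first $K_0=\lfloor\Omega T/\pi\rfloor+1$ prolate spheroidal wave functions (PSWFs). They assume polynomial spectral decay and $W^{2,1}$ regularity outside the window $\mathcal I_T$. Their main theorem reads

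$$|A^{\rm est}_{K_0}(y)-A(x)|\le\gamma_1\tau+\gamma_1\sigma+\gamma_2\,\alpha W^{-r}+\sqrt{12}\,\|P_{\mathcal B}x\|_{L^2(\mathbb R\setminus\mathcal I_T)}. \tag{1}$$

Here $P_{\mathcal B}$ is the band-limiting operator, $\Delta=\pi/W$ is the sampling step, and

$$\sigma^2=\frac{\Delta^2}{8}\big\|(|x|^2)''\big\|_{L^1(\mathbb R\setminus\mathcal I_T)},\qquad \gamma_1^2=\sum_{n<K_0}\Big(1-\lambda_n+\frac{\Omega^2\Delta^2}{2}\Big),\qquad \gamma_2^2=\frac{6\Omega^2(\Omega T+\pi)}{\pi}.$$

For fixed $\Omega$ and $\Delta$, both $\gamma_1$ and $\gamma_2$ grow like $\sqrt T$. The last term in (1) is of order $T^{-1/2}$ even for a Gaussian signal, because $P_{\mathcal B}x$ decays slowly.

**Research problems.** We consider three questions.

1. Which terms and factors in (1) can be removed?
2. What is the smallest worst-case error that any estimator can achieve?
3. Can the estimator of [1] achieve it, possibly with more tapers?

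**The approach.** We keep the PSWF tapers but extend the data beyond the window by a linear rule. Each unobserved sample is split into a local average and a remainder. The averages are controlled by $\tau$ alone. The remainders are predicted from a band-limited interpolant of the data. The averaging kernels become sharper near the edges of the window, which keeps the aliasing error proportional to $\sqrt\Omega$ rather than $\sqrt W$.

**Relation to existing work.** The closest result is (1). The multitaper principle is due to Thomson [7], and its non-asymptotic theory [8, 9] concerns spectral densities of random processes.

Approximation of concentrated functions by PSWFs goes back to Landau and Pollak [3]; see also [10]. Those expansions use inner products that the samples do not provide. Landau and Pollak also showed that the truncated sampling series has no error bound proportional to $\tau$, and Theorem 4.8 is a negative result of the same kind. Truncated prolate sampling formulas for exactly band-limited functions are studied in [11, 12]. Huang and Zhang [13] recently found sharp rates for recovering such functions on a single sampling cell from finitely many samples. Our signals need not be band-limited, and the main difficulty is the interaction of aliasing with the edges of the window.

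Several tools are borrowed. Minimum-norm interpolation is the standard method of optimal recovery [14], and Janssen and Vries [15] use a version with time and frequency exchanged. The folding estimate for aliasing is classical [16]. We use the eigenvalue results of [4, 5, 6] and the diagonalization of the finite Hilbert transform due to Koppelman and Pincus [17]. To our knowledge, the edge correction, its error bound, and Theorems 4.7 and 4.8 are new.

**Contributions.** The setting is that of Section 2.2.

- We prove an error bound with absolute constants, no sampling term and no time-regularity assumption (Theorem 4.2).
- We show that, with all tapers, this bound is minimax optimal up to a factor depending only on $r$. For a sufficiently large spectral cutoff, the truncation term is also optimal up to a constant factor (Theorem 4.5).
- We sharpen (1) for the original estimator under its original assumptions (Proposition 4.6).
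- We find the exact $1/T$ bias of the original estimator for Schwartz signals with negligible aliasing (Theorem 4.7). For every band other than $[-W,W]$, we show that no number of tapers makes it order-optimal (Theorem 4.8).

**Organization.** Section 2 fixes the setting and Section 3 defines the estimator. Section 4 states the results and proves the main theorem from auxiliary estimates. Section 5 compares the bounds, and Section 6 concludes. The appendices contain the remaining proofs.

## 2. Preliminaries

### 2.1. Setup and Basic Operators

We use $\hat x(\omega)=\int x(t)e^{-i\omega t}dt$. The norms of $L^2(\mathbb R)$ and $L^2(S)$ are written $\|\cdot\|$ and $\|\cdot\|_S$. The operator $P_S$ multiplies the Fourier transform by $\mathbf 1_S$. For the band $\mathcal B=[\omega_0-\Omega,\omega_0+\Omega]$, set

$$A(x)=\|P_{\mathcal B}x\|,\qquad E(x)=A(x)^2.$$

Let $t_k=k\Delta$, $W=\pi/\Delta$ and $\mathcal I_T=[-T/2,T/2]$, where $T=2M\Delta$ for an integer $M\ge1$. The data are the $m=2M+1$ samples $y_k=x(t_k)$, $|k|\le M$.

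Let $\mathscr B_W$ be the range of $P_{[-W,W]}$. By the sampling theorem, restriction to the grid maps $\mathscr B_W$ bijectively onto $\ell^2(\mathbb Z)$, and

$$\langle z,f\rangle=\Delta\sum_{k\in\mathbb Z}z(t_k)\overline{f(t_k)},\qquad z,f\in\mathscr B_W. \tag{2}$$

### 2.2. Signal Assumptions

Throughout, $\mathcal B\subset[-W_{\rm cut},W_{\rm cut}]$ and $W_{\rm cut}\le W$. No gap between the band and $\pm W$ is required.

**Assumption 1 (Spectral decay).** The signal $x$ lies in $L^2(\mathbb R)$. For some $\alpha\ge0$ and some integer $r\ge2$,

$$|\hat x(\omega)|\le\alpha|\omega|^{-r}\qquad\text{for }|\omega|>W_{\rm cut}.$$

This is the spectral localization assumption of [1]. It implies $\hat x\in L^1$, and we take the continuous representative of $x$. Put

$$\tau=\|x\|_{\mathbb R\setminus\mathcal I_T},\qquad a=\sqrt{\Omega/\pi}\;\alpha W^{-r},\qquad \nu=\Omega/W\in(0,1].$$

In the notation of [1], $\tau=\epsilon_T\|x\|$. The number $a$ is the band norm of a signal whose spectrum has height $\alpha W^{-r}$ on $\mathcal B$.

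### 2.3. PSWF Ingredients

Let $c=\Omega T/2$. Let $\psi_n$ be the PSWFs for $\mathcal I_T$ and $[-\Omega,\Omega]$, with eigenvalues $1>\lambda_0>\lambda_1>\dots>0$. The functions $u_n(t)=\psi_n(t)e^{i\omega_0t}$ form an orthonormal basis of the range of $P_{\mathcal B}$, and [2]

$$P_{\mathcal B}(\mathbf 1_{\mathcal I_T}u_n)=\lambda_nu_n,\qquad \int_{\mathcal I_T}u_n\overline{u_j}\,dt=\lambda_n\delta_{nj}. \tag{3}$$

Let $\Pi_K$ be the orthogonal projection onto the span of $u_0,\dots,u_{K-1}$. We set $\Pi_\infty=P_{\mathcal B}$ and $\lambda_\infty=0$.

**Lemma 2.1 (Known eigenvalue estimates).**

1. (Landau [4]) If $K\ge2c/\pi$, then $\lambda_K\le1/2$.
2. (Karnik, Romberg and Davenport [6, Corollary 3]) If $K\ge\lceil2c/\pi\rceil$, then
$$\lambda_K\le10\exp\left(-\frac{K-\lceil2c/\pi\rceil-6}{\frac{2}{\pi^2}\log(100c/\pi+25)}\right).$$
3. (Landau and Widom [5]) For fixed $\lambda\in(0,1)$ and $c\to\infty$,
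$$\#\{n:\lambda_n>\lambda\}=\frac{2c}{\pi}+\frac1{\pi^2}\log\frac{1-\lambda}{\lambda}\,\log c+o(\log c).$$
In particular, $\lambda_{K_0}\to1/2$.

The next estimate is standard; compare [3].

**Lemma 2.2 (Truncation).** For $x\in L^2(\mathbb R)$,

$$\|(P_{\mathcal B}-\Pi_K)x\|\le\min\left\{\sqrt{\lambda_K}\,\|x\|+\tau,\ \frac{\|P_{\mathcal B}x\|_{\mathbb R\setminus\mathcal I_T}}{\sqrt{1-\lambda_K}}\right\}.$$

*Proof.* By (3), a unit vector $f$ in the range of $P_{\mathcal B}-\Pi_K$ has $\|f\|_{\mathcal I_T}^2\le\lambda_K$. Splitting $\langle x,f\rangle$ over $\mathcal I_T$ and its complement gives the first bound. The second follows from $\|P_{\mathcal B}x\|^2_{\mathbb R\setminus\mathcal I_T}=\sum_n(1-\lambda_n)|\langle x,u_n\rangle|^2$. ∎

## 3. Edge-Corrected Band $L^2$-Norm and Band-Energy Estimators

For $K\in\mathbb N\cup\{\infty\}$, the uncorrected estimators are

$$A_K^{\rm est}(y)=\Delta\Big(\sum_{n<K}\Big|\sum_{|k|\le M}y_k\overline{u_n(t_k)}\Big|^2\Big)^{1/2},\qquad E_K^{\rm est}=(A_K^{\rm est})^2.$$

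The choice $K=K_0$ is that of [1]. The choice $K=\infty$ gives the integrated untapered periodogram.

Let $\mathcal J=[-(T+\Delta)/2,(T+\Delta)/2]$ be the union of the observed sampling cells. Let $V$ be the closed subspace of functions in $\mathscr B_W$ that vanish at $t_k$ for all $|k|\le M$. The following is a sampling form of Landau's inequality in Lemma 2.1.

**Lemma 3.1.** Every $z\in V$ satisfies $\|z\|^2\le2\|z\|^2_{\mathbb R\setminus\mathcal J}$.

*Proof.* See Appendix B.1.

**Definition 3.1 (Least-leakage interpolant).** For $y\in\mathbb C^m$, let $Ry$ minimize $\|z\|_{\mathbb R\setminus\mathcal J}$ among all $z\in\mathscr B_W$ with $z(t_k)=y_k$ for $|k|\le M$.

By Lemma 3.1, $\|\cdot\|_{\mathbb R\setminus\mathcal J}$ is an equivalent Hilbert norm on $V$. Hence $Ry$ exists, is unique and is linear in $y$. It is the interpolant that is orthogonal to $V$ in $L^2(\mathbb R\setminus\mathcal J)$.

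**Definition 3.2 (Local averages and remainders).** For $|k|>M$ and $\ell\ge2$, set

$$\chi_\ell[k]=e^{-\nu\ell^2(|k|-M)},\qquad \phi_k(s)=1+2\cos2\pi s+2\sum_{\ell\ge2}\chi_\ell[k]\cos2\pi\ell s.$$

For a continuous function $z$ and $|k|>M$, define

$$(Gz)_k=\int_{-1/2}^{1/2}z(t_k+s\Delta)\,e^{-i\omega_0s\Delta}\phi_k(s)\,ds,\qquad (Dz)_k=z(t_k)-(Gz)_k.$$

**Definition 3.3 (Edge-corrected estimators).** Extend the data by

$$\tilde y_k=\begin{cases}y_k,&|k|\le M,\\ (DRy)_k,&|k|>M,\end{cases}$$

and put

$$A_K^{\rm ec}(y)=\Delta\Big(\sum_{n<K}\Big|\sum_{k\in\mathbb Z}\tilde y_k\overline{u_n(t_k)}\Big|^2\Big)^{1/2},\qquad E_K^{\rm ec}=(A_K^{\rm ec})^2.$$

Lemma 4.9 shows that $\tilde y\in\ell^2(\mathbb Z)$. If $\tilde z\in\mathscr B_W$ has samples $\tilde y$, then (2) gives

$$A_K^{\rm ec}(y)=\|\Pi_K\tilde z\|. \tag{4}$$

The construction does not use $\tau$, $\alpha$, $r$ or $W_{\rm cut}$.

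### 3.1. Implementation Issues

The map $y\mapsto\tilde y$ is linear. Each inner sum in Definition 3.3 is therefore the inner product of $y$ with a fixed corrected taper in $\mathbb C^m$. Once these tapers are stored, the online cost is $O(mK)$, as in [1]. For $K=\infty$, the energy estimator is a positive semidefinite quadratic form on $\mathbb C^m$, so it can be written with at most $m$ tapers.

The interpolation step is well conditioned. Let $z^{(0)}\in\mathscr B_W$ have samples $y_k$ for $|k|\le M$ and zero samples elsewhere. Let $\Pi_V$ be the orthogonal projection of $L^2(\mathbb R)$ onto $V$. Then $Ry$ is a fixed point of the iteration

$$z^{(j+1)}=z^{(0)}+\Pi_V(\mathbf 1_{\mathcal J}z^{(j)}).$$

The errors lie in $V$, and by Lemma 3.1 each step at least halves their norm.

## 4. Main Results: Non-Asymptotic Upper and Lower Bounds

### 4.1. The Folded Signal and the Interpolation Error

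Write $x=x_0+x_1$ with $x_0=P_{[-W,W]}x$. Define $x_1^\sharp\in\mathscr B_W$ by

$$\widehat{x_1^\sharp}(\omega)=\sum_{\ell\ne0}\hat x(\omega+2\ell W),\qquad|\omega|\le W.$$

By Fourier inversion, the folded signal $x^\sharp=x_0+x_1^\sharp$ agrees with $x$ at every $t_k$.

**Proposition 4.1.** Under Assumption 1,

$$\|P_{\mathcal B}x_1^\sharp\|\le1.47\,a,\qquad \|x_0-Ry\|\le\sqrt2\,\tau+3.7\,\frac{a}{\sqrt\nu}.$$

*Proof.* See Appendix B.2.

For the plug-in estimator $\|P_{\mathcal B}Ry\|$, this gives an aliasing term that is too large by the factor $\sqrt{W/\Omega}$. The operator $D$ is designed to recover that factor.

### 4.2. Main Theorem and Corollaries

**Theorem 4.2 (Main theorem).** Let $\mathcal B\subset[-W_{\rm cut},W_{\rm cut}]$ with $W_{\rm cut}\le W$, and let $x$ satisfy Assumption 1. For every $K\in\mathbb N\cup\{\infty\}$,

$$|A_K^{\rm ec}(y)-A(x)|\le e_{\rm tl}+e_{\rm bl}+e_{\rm ft},$$

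where the three terms are as follows.

1. The time-limiting error is $e_{\rm tl}=3\tau$.
2. The band-limiting error is $e_{\rm bl}=19\,a=19\sqrt{\Omega/\pi}\,\alpha W^{-r}$.
3. The finite-term truncation error is
$$e_{\rm ft}=\min\left\{\sqrt{\lambda_K}\,\|x\|,\ \frac{\|P_{\mathcal B}x\|_{\mathbb R\setminus\mathcal I_T}}{\sqrt{1-\lambda_K}}\right\},$$
which vanishes for $K=\infty$.

*Proof.* See Section 4.5.

Lemma 2.1(2) now shows that few tapers beyond $K_0$ are needed.

**Corollary 4.3 (Number of tapers).** In the setting of Theorem 4.2, let $0<\delta<1$ and

$$K\ge\Big\lceil\frac{2c}{\pi}\Big\rceil+6+\frac{2}{\pi^2}\log\Big(\frac{100c}{\pi}+25\Big)\log\frac{10}{\delta^2}.$$

Then $e_{\rm ft}\le\delta\|x\|$. In particular, if $\tau\le\delta\|x\|$, the error is at most $4\delta\|x\|+19a$.

**Corollary 4.4 (Noise and band energy).** In the setting of Theorem 4.2, let $\eta\in\mathbb C^m$ satisfy $\|\eta\|_{\ell^2}\le\varepsilon$. Put $e=e_{\rm tl}+e_{\rm bl}+e_{\rm ft}+1.3\sqrt\Delta\,\varepsilon$. Then

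$$|A_K^{\rm ec}(y+\eta)-A(x)|\le e,\qquad |E_K^{\rm ec}(y+\eta)-E(x)|\le e\,(2A(x)+e).$$

*Proof.* See Appendix B.3.

The corresponding noise factor in [1] is of order at least $\sqrt{\Delta\,\Omega T}$ for large $\Omega T$.

### 4.3. Lower Bounds

Fix $\alpha$, $r$ and $W_{\rm cut}$. Let $\mathcal X(\tau_0)$ be the class of signals that satisfy Assumption 1 and have $\tau\le\tau_0$.

**Theorem 4.5 (Optimality).**

1. Let $c_r=\sin^r\!\big(\pi/(2r)\big)$. For all admissible $T,\Delta,\mathcal B$ and all $\tau_0\ge0$,
$$\tfrac12\sqrt{\tau_0^2+c_r^2a^2}\ \le\ \inf_{\Phi:\mathbb C^m\to\mathbb R}\ \sup_{x\in\mathcal X(\tau_0)}|\Phi(y)-A(x)|\ \le\ 3\tau_0+19a.$$
The estimator $A_\infty^{\rm ec}$ achieves the upper bound.
2. Fix $T$, $\mathcal B$, $r$, $\alpha>0$, $N>0$, $\delta\in(0,1)$ and a finite $K$. There is a $W_0$ such that the following holds whenever $W\ge W_{\rm cut}\ge W_0$. For every linear $L:\mathbb C^m\to\mathbb C^K$ and every $\Phi:\mathbb C^K\to\mathbb R$, some $x\in\mathcal X(0)$ with $\|x\|\le N$ satisfies
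$$|\Phi(Ly)-A(x)|\ge\tfrac{1-\delta}{2}\sqrt{\lambda_K}\,N.$$

*Proof.* See Appendix B.4.

### 4.4. The Uncorrected Estimator

The growing factors in (1) can be removed without changing the estimator.

**Proposition 4.6.** Let $x$ satisfy Assumption 1, and assume $(|x|^2)''\in L^1(\mathbb R\setminus\mathcal I_T)$. Then

$$|A_{K_0}^{\rm est}(y)-A(x)|\le\gamma\sqrt{\tau^2+\sigma^2}+1.47\,a+\sqrt2\,\|P_{\mathcal B}x\|_{\mathbb R\setminus\mathcal I_T},$$

where $\gamma^2=\min\{1,\ 1-\lambda_{K_0-1}+\Omega^2\Delta^2/2\}\le\gamma_1^2$.

*Proof.* See Appendix B.5.

Polynomial convergence in $T$, however, is a property of the estimator itself.

**Theorem 4.7 (Exact truncation bias).** Fix $\mathcal B$ and $x\in L^2(\mathbb R)$ with $\hat x|_{\mathcal B}\in W^{1,2}(\mathcal B)$. Using the endpoint values of this restriction, put

$$b^2=|\hat x(\omega_0-\Omega)|^2+|\hat x(\omega_0+\Omega)|^2.$$

1. As $T\to\infty$, the measures
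$$\mu_T=T\sum_{n\ge0}(1-\lambda_n)\,|\langle x,u_n\rangle|^2\,\delta_{\lambda_n}$$
converge weakly to $\pi^{-2}b^2\,d\lambda$ on $[0,1]$.
2. Suppose that $x$ is a Schwartz function. Suppose also that either $\Delta$ is fixed and $x\in\mathscr B_W$, or $\Delta\le1/T$. Then
$$E(x)-E_{K_0}^{\rm est}(y)=\frac{\log2}{\pi^2}\,\frac{b^2}{T}+o\Big(\frac1T\Big).$$
By contrast, for $K\ge K_0+\log^3T$, we have $E(x)-E_K^{\rm ec}(y)=O(T^{-p})$ for every $p$.

*Proof.* See Appendix B.6.

Extra tapers remove this bias. They do not suffice for a uniform bound.

**Theorem 4.8 (A correction is necessary).** Fix $\Delta$ and a band $\mathcal B\subsetneq[-W,W]$. Let $K=K(T)\in\mathbb N\cup\{\infty\}$ be arbitrary. Then

$$\sup_{0\ne x\in\mathscr B_W}\frac{|A_K^{\rm est}(y)-A(x)|}{\|x\|_{\mathbb R\setminus\mathcal I_T}}\longrightarrow\infty\qquad\text{as }T\to\infty.$$

*Proof.* See Appendix B.7.

For $A_\infty^{\rm ec}$, the same supremum is at most $3$ for every $T$, by Theorem 4.2.

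### 4.5. Proof of Theorem 4.2

Replacing $x(t)$ by $\sqrt\Delta\,x(\Delta t)$, and rescaling the band and the window, leaves $\|x\|$, $A(x)$, $\tau$, $a$, $\nu$, $c$ and the estimators unchanged. We may therefore take $\Delta=1$, so that $W=\pi$ and $\Omega=\pi\nu$. Since $r\ge2$,

$$|\hat x(\omega)|\le\beta\,\frac{\pi^2}{\omega^2}\quad\text{for }|\omega|>\pi,\qquad \beta:=\frac{a}{\sqrt\nu}. \tag{5}$$

#### 4.5.1. An identity for the error

Let $f$ be a unit vector whose Fourier transform is smooth and supported in $\mathcal B$. Such vectors are dense in the unit sphere of the range of $P_{\mathcal B}$. For a sequence $v$, write $[v,f]=\sum_{|k|>M}v_k\overline{f(k)}$.

By (2), $\sum_{k}x(k)\overline{f(k)}=\langle x,f\rangle+\langle x_1^\sharp,f\rangle$. For $|k|>M$, we have $x(k)=(Gx)_k+(Dx_0)_k+(Dx_1)_k$. Subtracting $\langle\tilde z,f\rangle=\sum_k\tilde y_k\overline{f(k)}$ gives

$$\langle x-\tilde z,f\rangle=-\langle x_1^\sharp,f\rangle+[Gx,f]+[D(x_0-Ry),f]+[Dx_1,f]. \tag{6}$$

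#### 4.5.2. Bounds for the averages and remainders

**Lemma 4.9.** With this normalization, the following hold.

1. $|[Gx,f]|\le\sqrt{1+\pi^2/3}\;\tau$.
2. For $z\in\mathscr B_\pi$, we have $\|Dz\|_{\ell^2}\le\frac{3}{2\pi}\|z\|$ and $|[Dz,f]|\le\frac{5}{2\pi}\sqrt\nu\,\|z\|$.
3. $|[Dx_1,f]|\le14.1\,a$.

*Proof.* See Appendix A.

#### 4.5.3. The final bound

By Lemma 4.9(2) and Proposition 4.1,

$$|[D(x_0-Ry),f]|\le\min\Big\{\frac3{2\pi},\frac{5\sqrt\nu}{2\pi}\Big\}\Big(\sqrt2\,\tau+\frac{3.7a}{\sqrt\nu}\Big)\le0.676\,\tau+2.95\,a.$$

Insert this and the other estimates into (6), and take the supremum over $f$:

$$\|P_{\mathcal B}(x-\tilde z)\|\le(2.072+0.676)\tau+(1.47+2.95+14.1)a\le2.75\,\tau+19\,a.$$

The vector $P_{\mathcal B}x-\Pi_K\tilde z$ is the orthogonal sum of $(P_{\mathcal B}-\Pi_K)x$ and $\Pi_K(x-\tilde z)$. By Lemma 2.2, the first summand has norm at most $e_{\rm ft}+\tau$. From (4) and the triangle inequality in $\mathbb R^2$,

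$$|A_K^{\rm ec}(y)-A(x)|\le\sqrt{(e_{\rm ft}+\tau)^2+(2.75\tau+19a)^2}\le e_{\rm ft}+19a+\sqrt{1+2.75^2}\;\tau.$$

Since $\sqrt{1+2.75^2}<3$, the theorem follows. ∎

## 5. Discussion

One point must be settled before comparing aliasing terms. As printed, $\gamma_2$ does not scale correctly under a change of time unit. Appendix B.3 of [1] uses $2\Omega$ where the integral over the band gives $\sqrt{2\Omega}$. With this repaired, the argument there yields $3\sqrt{K_0}\,a$, which is the value used in the table. We abbreviate $\tau_{\mathcal B}=\|P_{\mathcal B}x\|_{\mathbb R\setminus\mathcal I_T}$.

| Error source | Shih and Ding [1] | Same estimator (Prop. 4.6) | Edge-corrected, $K=\infty$ |
|---|---|---|---|
| Time limitation | $\gamma_1\tau$ | $\gamma\tau$, with $\gamma\le\min\{1,\gamma_1\}$ | $3\tau$ |
| Sampling | $\gamma_1\sigma$ | $\gamma\sigma$ | $0$ |
| Band limitation | $3\sqrt{K_0}\,a$ | $1.47\,a$ | $19\,a$ |
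| Truncation | $\sqrt{12}\,\tau_{\mathcal B}$ | $\sqrt2\,\tau_{\mathcal B}$ | $0$ |

The constants $3$ and $19$ have not been optimized, so Proposition 4.6 can give the smaller bound when $\sigma$ and $\tau_{\mathcal B}$ are small. The minimax statement concerns the band norm; for the energy and for noisy data we prove upper bounds only. The corrected tapers depend on $\omega_0$ and are defined by infinite sums. We do not analyze their offline cost, and we report no numerical experiments.

## 6. Conclusion

Consider signals with polynomial spectral decay of order $r\ge2$ and norm at most $\tau_0$ outside the window. The minimax error for their band $L^2$-norm is of order $\tau_0+\sqrt\Omega\,\alpha W^{-r}$, with constants depending only on $r$. A PSWF multitaper estimator with a linear edge correction attains this order without knowing the parameters of the class. Without the correction, no number of tapers does so uniformly in $T$ on a proper sub-band. The best constants remain open.

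## Appendix A. The Correction Operator: Proof of Lemma 4.9

Put $g_k=f(k)e^{-i\omega_0k}$ and $(\nabla g)_k=g_{k+1}-g_k$. The sequence $g$ samples a unit vector with spectrum in $[-\pi\nu,\pi\nu]$. By (2), the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|g\|_{\ell^2}=1,\qquad|g_k|^2\le\nu,\qquad\|\nabla g\|_{\ell^2}\le\pi\nu. \tag{7}$$

Moreover $g\in\ell^1$, since $f$ is a Schwartz function.

**1. The averages.** We have

$$\|\phi_k\|^2_{[-1/2,1/2]}=3+2\sum_{\ell\ge2}\chi_\ell[k]^2,\qquad \sum_{|k|>M}\chi_\ell[k]^2=\frac{2}{e^{2\nu\ell^2}-1}\le\frac1{\nu\ell^2}.$$

The cells with $|k|>M$ have disjoint interiors and lie outside $\mathcal I_T$. Applying Cauchy–Schwarz on each cell and then in $k$ gives

$$|[Gx,f]|^2\le\tau^2\sum_{|k|>M}|g_k|^2\|\phi_k\|_{[-1/2,1/2]}^2\le\tau^2\Big(3+2\sum_{\ell\ge2}\ell^{-2}\Big)=\Big(1+\frac{\pi^2}3\Big)\tau^2.$$

This proves part 1.

**2. A Fourier representation.** Write $\omega=\omega_0+2\pi\xi$, and for $\ell\ge1$ define

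$$m_\ell(\xi)=\int_{-1/2}^{1/2}2\cos(2\pi\ell s)\,e^{2\pi i\xi s}ds=(-1)^\ell\,\frac{2\xi\sin\pi\xi}{\pi(\xi^2-\ell^2)}.$$

The Fourier series of $e^{2\pi i\xi s}$ on $[-\frac12,\frac12]$, evaluated at $s=0$, gives $\frac{\sin\pi\xi}{\pi\xi}+\sum_{\ell\ge1}m_\ell(\xi)=1$. Set $\theta_\ell[k]=1-\chi_\ell[k]$ for $|k|>M$ and $\theta_\ell[k]=0$ for $|k|\le M$. Then

$$(De^{i\omega\,\cdot})_k=e^{i\omega k}\sum_{\ell\ge2}\theta_\ell[k]\,m_\ell(\xi). \tag{8}$$

We need two bounds on the intervals $C_n=[n-\frac12,n+\frac12]$. For $\ell\ge2$ and $\xi\in C_{\pm\ell}$,

$$|m_\ell(\xi)|\le\frac{2|\xi|}{|\xi|+\ell}\le\frac{10}9. \tag{9}$$

For $\ell\ne|n|$ and $\xi\in C_n$, we have $|\xi^2-\ell^2|\ge\big(\big||n|-\ell\big|-\frac12\big)\big(|n|+\ell-\frac12\big)$. Also

$$\sum_{j\ne0}\big(|j|-\tfrac12\big)^{-2}=\pi^2,\qquad \sum_{\ell\ge2}\big(|n|+\ell-\tfrac12\big)^{-2}\le\frac1{|n|+1}.$$

Cauchy–Schwarz therefore gives

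$$\sum_{\ell\ge2,\ \ell\ne|n|}\ \sup_{\xi\in C_n}\frac1{\pi|\xi^2-\ell^2|}\le\frac1{\sqrt{|n|+1}}. \tag{10}$$

In particular, $\sum_{\ell\ge2}|m_\ell(\xi)|=O(1+|\xi|^{1/2})$. Together with $g\in\ell^1$ and (5), this justifies Fubini's theorem for $z\in\mathscr B_\pi$ and for $z=x_1$. From (8),

$$[Dz,f]=\sum_{\ell\ge2}\int_{\mathbb R}\hat z(\omega_0+2\pi\xi)\,m_\ell(\xi)H_\ell(\xi)\,d\xi,\qquad H_\ell(\xi)=\sum_k\theta_\ell[k]\,\overline{g_k}\,e^{2\pi ik\xi}. \tag{11}$$

**3. Bounds for $H_\ell$.** The function $H_\ell$ has period $1$, and $\|H_\ell\|_{[0,1]}\le1$. Put

$$d_\ell=\|2\sin(\pi\xi)H_\ell\|_{[0,1]}=\|\nabla(\theta_\ell g)\|_{\ell^2}\le2.$$

Summing a geometric series gives $\|\nabla\theta_\ell\|_{\ell^2}^2=2\tanh(\nu\ell^2/2)\le\min\{2,\nu\ell^2\}$. By the product rule for differences and (7),

$$d_\ell\le\pi\nu+\sqrt\nu\,\min\{\sqrt2,\ \ell\sqrt\nu\}.$$

Consequently,

$$d_\ell\le\nu(\pi+\ell),\qquad d_\ell\le\tfrac{10}3\sqrt\nu. \tag{12}$$

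For the second bound, use $3\pi/5+\sqrt2<10/3$ when $\sqrt\nu\le3/5$, and $d_\ell\le2$ otherwise.

Now apply Cauchy–Schwarz as in Carlson's inequality, with $\kappa=\nu(\pi+\ell)\ge d_\ell$:

$$\Big(\int_0^1|H_\ell|\,d\xi\Big)^2\le(\kappa^2+d_\ell^2)\int_0^1\frac{d\xi}{\kappa^2+4\sin^2\pi\xi}=\frac{\kappa^2+d_\ell^2}{\kappa\sqrt{\kappa^2+4}}\le\nu(\pi+\ell). \tag{13}$$

**4. Band-limited input.** Let $z\in\mathscr B_\pi$. The integrals in (11) then run over an interval of length $1$ inside $[-1,1]$. On that interval,

$$|m_\ell(\xi)|\le\frac{|2\sin\pi\xi|}{\pi(\ell^2-1)},\qquad\text{and}\qquad\sum_{\ell\ge2}\frac1{\ell^2-1}=\frac34.$$

Cauchy–Schwarz and (12) give $|[Dz,f]|\le\frac{3}{4\pi}\cdot\frac{10}{3}\sqrt\nu\,\|z\|$.

By (8), we also have $(Dz)_k=\sum_{\ell\ge2}\theta_\ell[k]z_\ell(k)$, where $\hat z_\ell(\omega)=m_\ell(\xi)\hat z(\omega)$. Hence $\|Dz\|_{\ell^2}\le\sum_\ell\|z_\ell\|\le\frac3{2\pi}\|z\|$. This proves part 2.

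**5. High-frequency input.** By (5) and $|\omega_0|\le\pi$,

$$|\hat x_1(\omega_0+2\pi\xi)|\le\beta\,w(\xi),\qquad w(\xi)=\begin{cases}1,&|\xi|\le1,\\(2|\xi|-1)^{-2},&|\xi|>1.\end{cases}$$

Split each integral in (11) over the intervals $C_n$.

First take $n=\pm\ell$. There $w\le(2\ell-2)^{-2}$. By (9), (13) and $\pi+\ell\le(\pi+2)(\ell-1)$, these terms contribute at most

$$\beta\sum_{\ell\ge2}\frac{20}{9}\cdot\frac{\sqrt{\nu(\pi+\ell)}}{4(\ell-1)^2}\le\frac59\sqrt{\pi+2}\;\zeta(3/2)\,a\le3.3\,a.$$

For the other terms, let $p_n=\sup_{C_n}|\xi|w(\xi)$. Then

$$p_0=\tfrac12,\qquad p_{\pm1}=1,\qquad p_{\pm(j+1)}=\frac{j+1/2}{4j^2}\quad(j\ge1).$$

Since $\int_{C_n}|2\sin(\pi\xi)H_\ell|\,d\xi\le d_\ell$, the bounds (10) and (12) show that these terms contribute at most

$$\frac{10}3\,a\sum_{n\in\mathbb Z}\frac{p_n}{\sqrt{|n|+1}}\le\frac{10}3\Big(\frac12+\sqrt2+\frac{\zeta(3/2)}2\Big)a\le10.8\,a.$$

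Here we used $(j+\frac12)^2\le j(j+2)$ and $\zeta(3/2)<2.613$. Adding the two contributions proves part 3. ∎

## Appendix B. Proofs of the Remaining Results

### B.1. Proof of Lemma 3.1

Take $\Delta=1$. For $|s|\le\frac12$, put $z_s(t)=z(t+s)-\cos(\pi s)z(t)$. When $|\omega|\le\pi$, we have $\cos s\omega\ge\cos\pi s\ge0$, so

$$|e^{is\omega}-\cos\pi s|^2=1-2\cos s\omega\,\cos\pi s+\cos^2\pi s\le\sin^2\pi s.$$

Thus $\|z_s\|\le|\sin\pi s|\,\|z\|$. For $|k|\le M$, we have $z(k+s)=z_s(k)$. By (2),

$$\|z\|_{\mathcal J}^2=\int_{-1/2}^{1/2}\sum_{|k|\le M}|z_s(k)|^2\,ds\le\|z\|^2\int_{-1/2}^{1/2}\sin^2\pi s\,ds=\tfrac12\|z\|^2.\qquad∎$$

### B.2. Proof of Proposition 4.1

Take $\Delta=1$ and use (5). The function $\sum_{\ell\ne0}\pi^2(\omega+2\pi\ell)^{-2}$ is even and convex on $[-\pi,\pi]$. Its maximum is its value at $\pi$, namely $s_0=\pi^2/4-1<1.468$. Hence $|\widehat{x_1^\sharp}|\le s_0\beta$, and so

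$$\|P_{\mathcal B}x_1^\sharp\|\le s_0a,\qquad\|x_1^\sharp\|\le s_0\beta.$$

Integrating (5) gives $\|x_1\|^2\le\beta^2/3$. The functions $x_1$ and $x_1^\sharp$ are orthogonal, so

$$\|x^\sharp-x\|\le\sqrt{s_0^2+1/3}\;\beta\le1.578\,\beta.$$

Now $x^\sharp-Ry\in V$, and $Ry$ is orthogonal to $V$ in $L^2(\mathbb R\setminus\mathcal J)$. By Lemma 3.1 and Pythagoras' theorem,

$$\|x^\sharp-Ry\|\le\sqrt2\,\|x^\sharp\|_{\mathbb R\setminus\mathcal J}\le\sqrt2\,(\tau+1.578\beta).$$

Adding $\|x_1^\sharp\|\le1.468\beta$ gives $\|x_0-Ry\|\le\sqrt2\tau+3.7\beta$. ∎

### B.3. Proof of Corollary 4.4

Take $\Delta=1$; the rescaling turns $\varepsilon$ into $\sqrt\Delta\,\varepsilon$. Let $z^{(0)}\in\mathscr B_\pi$ interpolate $\eta$ extended by zeros. Then $R\eta=z^{(0)}-v$, where $v$ is the projection of $z^{(0)}$ onto $V$ in $L^2(\mathbb R\setminus\mathcal J)$.

Lemma 3.1 gives $\|v\|^2\le2\varepsilon^2$. By (2), $v$ is orthogonal to $z^{(0)}$ in $L^2(\mathbb R)$, so $\|R\eta\|^2\le3\varepsilon^2$. By Lemma 4.9(2),

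$$\|\tilde\eta\|_{\ell^2}^2\le\Big(1+\frac{27}{4\pi^2}\Big)\varepsilon^2\le(1.3\,\varepsilon)^2.$$

The first claim follows from linearity, (4) and Theorem 4.2. The second follows by factoring a difference of squares. ∎

### B.4. Proof of Theorem 4.5

If an estimator takes the same value at the signals $0$ and $h$, its error is at least $A(h)/2$ at one of them.

*Part 1.* The upper bound is Theorem 4.2 with $K=\infty$. The range of $P_{\mathcal B}$ is infinite-dimensional, so it contains a function $h_1$ with $\|h_1\|=\tau_0$ that vanishes at all $m$ sampling points.

Let $h_2$ be $2^{-r}\alpha$ times the $r$-fold convolution power of $\mathbf 1_{[0,\Delta/r]}$. It is continuous and supported in $[0,\Delta]\subset\mathcal I_T$, so it vanishes on the grid. Moreover,

$$|\hat h_2(\omega)|=\alpha\,\Big|\frac{\sin(\omega\Delta/(2r))}{\omega}\Big|^r\le\alpha|\omega|^{-r}.$$

This modulus decreases in $|\omega|$ on $[0,W]$, so it is at least $c_r\alpha W^{-r}$ on $\mathcal B$. Thus $A(h_2)\ge c_ra$.

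Both signals $h_1\pm h_2$ lie in $\mathcal X(\tau_0)$ and have zero data. By the parallelogram law, one of them has squared band norm at least $\tau_0^2+c_r^2a^2$.

*Part 2.* By (3), the functions $v_n=\lambda_n^{-1/2}\mathbf 1_{\mathcal I_T}u_n$ are orthonormal and satisfy $P_{\mathcal B}v_n=\sqrt{\lambda_n}\,u_n$. Hence $A(h)\ge\sqrt{\lambda_K}\|h\|$ on the span of $v_0,\dots,v_K$.

Approximate these functions in $L^2$ by smooth functions with compact support inside $\mathcal I_T$. This gives a space $Y$ of dimension $K+1$ on which $A(h)\ge(1-\delta)\sqrt{\lambda_K}\|h\|$. Since $Y$ is finite-dimensional, $|\hat h(\omega)|\le C\|h\|\,|\omega|^{-r-1}$ on $Y$ for some $C$.

Take $W_0=CN/\alpha$. Every $h\in Y$ with $\|h\|=N$ then lies in $\mathcal X(0)$. By counting dimensions, the data of some such $h$ lie in the kernel of $L$. ∎

### B.5. Proof of Proposition 4.6

For $f$ in the range of $P_{\mathcal B}$, applying (2) to $x^\sharp$ gives

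$$\Delta\sum_{|k|\le M}y_k\overline{f(t_k)}-\langle x,f\rangle=\langle x_1^\sharp,f\rangle-\Delta\sum_{|k|>M}x(t_k)\overline{f(t_k)}.$$

Write $S(z)^2=\Delta\sum_{|k|>M}|z(t_k)|^2$. Taking the supremum over unit vectors $f$ in the range of $\Pi_K$, we obtain for every $K$

$$\big|A_K^{\rm est}(y)-\|\Pi_Kx\|\big|\le1.47\,a+S(x)\sup_fS(f),\qquad S(f)\le1. \tag{14}$$

This step uses only Assumption 1.

We next use the midpoint-rule estimate of [1, Appendix B.2]. If $F\ge0$ and $F,F''\in L^1(\mathbb R\setminus\mathcal I_T)$, then

$$\Delta\sum_{|k|>M}F(t_k)\le\int_{\mathbb R\setminus\mathcal I_T}\Big(F+\frac{\Delta^2}8|F''|\Big)dt.$$

With $F=|x|^2$, it gives $S(x)^2\le\tau^2+\sigma^2$.

Now take $K=K_0$ and $F=|f|^2$. By (3), $\|f\|^2_{\mathbb R\setminus\mathcal I_T}\le1-\lambda_{K_0-1}$. Bernstein's inequality for $e^{-i\omega_0t}f$ gives $\|F''\|_{L^1}\le4\Omega^2$. Hence $S(f)\le\gamma$. Lemma 2.2 and $\lambda_{K_0}\le1/2$ complete the proof. ∎

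### B.6. Proof of Theorem 4.7

*Part 1.* By modulation, assume $\omega_0=0$, and put $b_\pm=\hat x(\pm\Omega)$. Integration by parts gives

$$P_{\mathcal B}x(t)=\frac{b_+e^{i\Omega t}-b_-e^{-i\Omega t}}{2\pi it}+\frac{\rho(t)}t,\qquad\rho\in L^2(\mathbb R).$$

On $U=\{s:|s|>1\}$, set $h_T(s)=\frac{T}{\sqrt2}(P_{\mathcal B}x)(Ts/2)$ and $q(s)=1/s$. Then

$$h_T=\frac{b_+e^{ics}-b_-e^{-ics}}{\sqrt2\,\pi i}\,q+O(T^{-1/2})\qquad\text{in }L^2(U). \tag{15}$$

Let $Z_S=\mathbf 1_UP_S\mathbf 1_U$, a contraction on $L^2(U)$. By (3), the unitarily rescaled functions $u_n$, restricted to $U$, are orthogonal eigenfunctions of $Z_{[-c,c]}$. Their eigenvalues and their squared norms both equal $1-\lambda_n$. For every integer $p\ge0$, therefore,

$$\int(1-\lambda)^p\,d\mu_T(\lambda)=\langle Z_{[-c,c]}^ph_T,h_T\rangle.$$

Modulation gives

$$Z_{[-c,c]}^p(e^{ics}q)=e^{ics}Z_{[-2c,0]}^pq,\qquad Z_{[-c,c]}^p(e^{-ics}q)=e^{-ics}Z_{[0,2c]}^pq.$$

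As $c\to\infty$, the operators $Z_{[-2c,0]}$ and $Z_{[0,2c]}$ converge strongly to $Z_-=Z_{(-\infty,0]}$ and $Z_+=Z_{[0,\infty)}$. The cross terms arising from (15) tend to zero by the Riemann–Lebesgue lemma. Hence

$$\int(1-\lambda)^p\,d\mu_T\longrightarrow\frac{|b_+|^2\langle Z_-^pq,q\rangle+|b_-|^2\langle Z_+^pq,q\rangle}{2\pi^2}. \tag{16}$$

We have $Z_\pm=\frac12(I\pm i\mathcal H)$, where $\mathcal H$ has the principal-value kernel $1/(\pi(s-s'))$ on $U$. We diagonalize $\mathcal H$ as for the finite Hilbert transform [17]. The map

$$(\mathcal Uh)(v)=\frac{h(\coth(v/2))}{\sqrt2\,\sinh(v/2)}$$

is unitary from $L^2(U)$ onto $L^2(\mathbb R)$. Since

$$\coth\frac v2-\coth\frac{v'}2=-\frac{\sinh((v-v')/2)}{\sinh(v/2)\sinh(v'/2)},$$

it turns $\mathcal H$ into principal-value convolution with $-1/(2\pi\sinh(v/2))$. This convolution has Fourier multiplier $i\tanh\pi\xi$.

Also $\mathcal Uq=\operatorname{sech}(v/2)/\sqrt2$, whose Fourier transform is $\sqrt2\,\pi\operatorname{sech}\pi\xi$. Thus

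$$\langle Z_\pm^pq,q\rangle=\pi\int_{\mathbb R}\Big(\frac{1\mp\tanh\pi\xi}2\Big)^p\operatorname{sech}^2\pi\xi\,d\xi=\frac2{p+1}.$$

The limit in (16) is therefore $b^2/(\pi^2(p+1))$, which is the integral of $(1-\lambda)^p$ against $\pi^{-2}b^2d\lambda$. On a compact interval, convergence of all moments implies weak convergence.

*Part 2.* The limit measure has no atoms, and $\lambda_{K_0}\to1/2$ by Lemma 2.1(3). Hence

$$T\big(E(x)-\|\Pi_{K_0}x\|^2\big)=\int_{[0,\lambda_{K_0}]}\frac{d\mu_T(\lambda)}{1-\lambda}\longrightarrow\frac{b^2}{\pi^2}\int_0^{1/2}\frac{d\lambda}{1-\lambda}=\frac{b^2\log2}{\pi^2}.$$

Take $W_{\rm cut}=W$. In the first sampling regime, Assumption 1 holds with $\alpha=0$. In the second, it holds for every $r$ with $\alpha$ independent of $T$, and $W\ge\pi T$. In both cases $a$, $\tau$ and $S(x)$ are $O(T^{-p})$ for any prescribed $p$.

By (14), we may therefore replace $\|\Pi_{K_0}x\|^2$ by $E_{K_0}^{\rm est}(y)$ in the limit above. If $K\ge K_0+\log^3T$, then Lemma 2.1(2) gives $\lambda_K=O(T^{-p})$ for every $p$. The last claim now follows from Corollary 4.4. ∎

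### B.7. Proof of Theorem 4.8

Take $\Delta=1$. Suppose that the supremum is at most $C$ along a sequence $T=2M\to\infty$. Passing to a subsequence, assume $\lambda_K\to\lambda_*\in[0,1]$.

*Case $\lambda_*>0$.* At least one endpoint of $\mathcal B$ lies in $(-\pi,\pi)$. Choose $\hat x\in C_c^\infty(-\pi,\pi)$ nonzero at that endpoint, so that $b>0$. For large $T$ in the subsequence, Theorem 4.7(1) gives

$$T\big(E(x)-\|\Pi_Kx\|^2\big)\ge\mu_T([0,\lambda_*/2])\longrightarrow\frac{b^2\lambda_*}{2\pi^2}>0.$$

By (14) with $a=0$, the error of $A_K^{\rm est}$ is at least a positive multiple of $1/T$. Since $\tau=o(1/T)$, this is a contradiction.

*Case $\lambda_*=0$.* Let $f$ be a unit vector in the range of $P_{\mathcal B}-\Pi_K$. Attach to each $|k|\le M$ an interval $I_k\subset\mathcal I_T$ of length $1/2$ with endpoint $k$, with disjoint interiors. Then $|f(k)|^2\le2\int_{I_k}(|f|^2+|ff'|)$. Since $\|f'\|\le\pi$,

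$$\sum_{|k|\le M}|f(k)|^2\le2\lambda_K+2\pi\sqrt{\lambda_K}\longrightarrow0.$$

Consequently, $A_\infty^{\rm est}(y)\le A_K^{\rm est}(y)+o(1)\|y\|_{\ell^2}$.

Choose a nondegenerate interval $\mathcal B'\subset[-\pi,\pi]\setminus\mathcal B$. Fix a Schwartz unit vector $f_0$ in the range of $P_{\mathcal B}$ with $f_0(1)\ne0$. For $x$ in the range of $P_{\mathcal B'}$, apply the assumed bound to $x(\cdot-M)$, whose band norm is zero. Testing against $f_0(\cdot-M)$ and letting $M\to\infty$ gives

$$\Big|\sum_{k\le0}x(k)\overline{f_0(k)}\Big|\le C\|x\|_{(0,\infty)}.$$

The sum over all $k$ vanishes by (2), so the same bound holds for the sum over $k\ge1$. By the Hahn–Banach and Riesz theorems, there is $v\in L^2(0,\infty)$ such that

$$\sum_{k\ge1}x(k)\overline{f_0(k)}=\langle x,v\rangle\qquad\text{for all }x\text{ in the range of }P_{\mathcal B'}.$$

Equivalently, $F(\omega)=\sum_{k\ge1}f_0(k)e^{-ik\omega}$ equals $\hat v(\omega)$ almost everywhere on $\mathcal B'$.

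The function $(F-\hat v)/(\omega-i)$ belongs to the Hardy space $H^2$ of the lower half-plane. Its boundary values vanish on a set of positive measure, so it is identically zero. Thus $F=\hat v\in L^2(\mathbb R)$. This is impossible, because $F$ is periodic and nonzero. ∎
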